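# Sharp conditions for strong convergence of the Douglas–Rachford method in nonlinear heat conduction

Claude

*Autonomous unpublished manuscript*

## Abstract

An anchor term makes the inertial Douglas–Rachford method converge strongly. We determine when the anchor can be dropped for nonlinear heat conduction in $L^2(\mathbb R^d)$, $d\ge2$. We assume that the flux derives from a convex potential, that its slopes lie between $c(1+|x|)^{-q}$ and $C$, and that a steady state exists. If the diffusion operator is split only from a Lipschitz monotone reaction term, strong convergence holds for all such problems if and only if $q\le 2d/(d-1)$. The same exponent is critical for the proximal point algorithm and for the heat flow. For the alternating direction splitting in the plane, strong convergence holds for all such problems if and only if $q=0$. It fails for an explicit piecewise linear flux whose slopes decay only like a power of $\log|x|$. For that flux the heat flow and the proximal point algorithm converge strongly, so the failure is caused by the splitting.

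## 1 Introduction

Let $A$ and $B$ be maximal monotone operators on a real Hilbert space $H$, and let $S$ be the solution set of

$$0\in Au+Bu.\tag{1}$$

For $\lambda>0$ put $J_A=(I+\lambda A)^{-1}$, $J_B=(I+\lambda B)^{-1}$ and

$$e(y)=J_By-J_A(2J_By-y).$$

The Douglas–Rachford method is $z_{k+1}=z_k-e(z_k)$. Douglas and Rachford (1956) devised it for heat conduction, with $A$ and $B$ the diffusion operators in two coordinate directions. Lions and Mercier (1979) carried it over to (1). If $S\ne\emptyset$, then $z_k$ converges weakly to a zero of $e$, and the shadows $J_Bz_k$ converge weakly to a point of $S$ (Svaiter 2011). For $B=0$ one obtains the proximal point algorithm (PPA).

Strong convergence is known under additional structure. The shadows converge strongly if one operator is uniformly monotone on bounded sets (Bauschke and Combettes 2011, Thm. 25.6). Oddness also suffices (Bruck 1975; Baillon et al. 1978), and for flows it can be relaxed (Gripenberg 1979; Okochi 1984). In general, however, convergence is only weak. Counterexamples were given by Baillon (1978) for gradient flows, by Güler (1991) for the PPA and by Hundal (2004) for alternating projections. For the Douglas–Rachford method they are due to Bùi and Combettes (2020) and Bùi et al. (2026). See also Bauschke and Tung (2026a, b).

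Shehu et al. (2021) obtain strong convergence for arbitrary $A$ and $B$ with $S\neq\emptyset$ by using the anchored inertial method

$$y_k=\alpha_kz_0+(1-\alpha_k)z_k+\theta_k(z_k-z_{k-1}),\qquad z_{k+1}=y_k-\beta_ke(y_k),\tag{2}$$

where $\alpha_k\downarrow0$, $\sum\alpha_k=\infty$ and

$$\lambda>0,\qquad 0<\beta\le\beta_k\le1,\qquad 0\le\theta_k\le\theta_{k+1}\le\theta<\tfrac13 .\tag{3}$$

We call parameters satisfying (3) *admissible*.

### 1.1 Motivations and contributions

Method (2) is motivated by physical problems in function spaces, in which the energy of the error should tend to zero. The counterexamples above, by contrast, are built from specially designed curves and cones in Hilbert space. They do not show whether the anchor is needed for heat conduction, where the operators are local and the flow obeys a maximum principle. We therefore study, for arbitrary $z_0,z_1\in H$, the unanchored method

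$$y_k=z_k+\theta_k(z_k-z_{k-1}),\qquad z_{k+1}=y_k-\beta_ke(y_k).\tag{4}$$

It includes the classical method ($\theta_k=0$, $\beta_k=1$).

Let $H=L^2(\mathbb R^d)$ with $d\ge2$, and let $q\ge0$. A *law of order $q$* is a function $W(x,p)$, measurable in $x\in\mathbb R^d$ and $C^1$ in the vector or scalar variable $p$, such that $W(x,0)=0$ and the flux $a=\nabla_pW$ satisfies $a(x,0)=0$ and

$$\begin{aligned}(a(x,p)-a(x,p'))\cdot(p-p')&\ge c(1+|x|)^{-q}|p-p'|^2,\\ |a(x,p)-a(x,p')|&\le C|p-p'|\end{aligned}\tag{5}$$

for some $c,C>0$. No symmetry in $p$ is assumed, so the medium may conduct better in one direction than in the opposite one. We consider two splittings.

**(P1) Diffusion and reaction.** Here $Au=-\operatorname{div}a(x,\nabla u)$ and $Bu=r(x,u)$. The function $r$ is measurable in $x$, nondecreasing and $L$-Lipschitz in $u$, and $r(\cdot,0)\in H$.

**(P2) Alternating directions.** Here $d=2$, $Au=-\partial_1a_1(x,\partial_1u)-h$ and $Bu=-\partial_2a_2(x,\partial_2u)$. The fluxes $a_1,a_2$ come from scalar laws $W_1,W_2$, and $h\in H$.

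These diffusion operators are not uniformly monotone on bounded sets, because spreading out a bump of unit norm sends its energy to zero. Our results are the following.

- For solvable problems (P1) of order $q\le2d/(d-1)$, method (4) with admissible parameters converges strongly, and so does the heat flow (Theorem 3.2). Both can fail for every larger $q$, already with $B=0$ (Theorem 4.2).
- For solvable problems (P2) of order $q=0$, method (4) with admissible parameters converges strongly (Theorem 3.3). There is a single problem, of order $q$ for every $q>0$, on which both the iterates and their shadows can converge only weakly (Theorem 4.3).
- In the plane, splitting by directions thus lowers the critical exponent from $4$ to $0$. It can create the need for an anchor where the unsplit problem has none (Corollary 4.4).

Section 2 collects the tools. Section 3 proves the convergence theorems, Sect. 4 constructs the two examples, and Sect. 5 contains final remarks.

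## 2 Preliminaries

Multiplying $A$ and $B$ by $\lambda$ preserves (P1), (P2) and their order, so we take $\lambda=1$ in the proofs. The letter $C$ denotes constants that may change from line to line, and $p_\pm=\max\{\pm p,0\}$.

To $y\in H$ we associate $u=J_By$, $\eta=y-u\in Bu$, $w=J_A(2u-y)$ and $\xi=2u-y-w\in Aw$. Then

$$y=u+\eta,\qquad e(y)=u-w=\xi+\eta.\tag{6}$$

Any vectors with $E=u-w=\xi+\eta$ satisfy

$$\langle E,u+\eta\rangle=\|E\|^2+\langle\xi,w\rangle+\langle\eta,u\rangle.\tag{7}$$

If the vectors stay in a bounded set and the two relations hold only up to errors of norm $O(\mu)$, then (7) holds up to $O(\mu)$. To see this, replace $w$ by $u-E$ and $\xi$ by $E-\eta$.

If $f$ is convex and $\xi\in\partial f(w)$, the Fenchel–Young inequality gives, for all $\bar w,\bar\xi\in H$,

$$\langle\xi-\bar\xi,w-\bar w\rangle\ge\langle\bar\xi,\bar w\rangle-f(\bar w)-f^*(\bar\xi).\tag{8}$$

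We next define the diffusion operators precisely. Let $D$ stand for $\nabla$, $\partial_1$ or $\partial_2$. The *energy* of a law $W$ is $f(u)=\int W(x,Du)\,dx$ if $Du\in L^2_{\rm loc}$, and $f(u)=+\infty$ otherwise. It is convex and lower semicontinuous on $H$, and the diffusion operator is $\partial f$. Since $W(x,\cdot)$ is convex and nonnegative with Lipschitz gradient,

$$|a(x,p)|^2\le CW(x,p),\qquad |a(x,p)-a(x,p')|^2\le C(a(x,p)-a(x,p'))\cdot(p-p').\tag{9}$$

Let $\xi\in\partial f(u)$ and $\xi'\in\partial f(u')$, and put $j=a(x,Du)-a(x,Du')\in L^2$. Then

$$\langle\xi-\xi',\varphi\rangle=\int j\cdot D\varphi\tag{10}$$

whenever $\varphi\in H$, $D\varphi\in L^2_{\rm loc}$ and $(j\cdot D\varphi)_-$ is integrable. For compactly supported $\varphi$ this is the Euler–Lagrange equation. The general case follows on multiplying $\varphi$ by cutoffs that increase to $1$ and whose gradients tend uniformly to $0$.

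If $J$ is bounded and compactly supported and $\bar\xi=D\cdot J\in H$, then

$$\langle\bar\xi,u\rangle=-\int J\cdot Du\quad(u\in\operatorname{dom}f),\qquad f^*(\bar\xi)\le\int\sup_p\,\bigl(-J\cdot p-W(x,p)\bigr)\,dx.\tag{11}$$

Our first lemma is a perturbed form of the estimate of Alvarez and Attouch (2001).

**Lemma 2.1** *Assume (3), and let*

$$Y_k=X_k+\theta_k(X_k-X_{k-1}),\qquad X_{k+1}=Y_k-\beta_kE_k\qquad(k\ge1).\tag{12}$$

*Suppose that $\langle E_k,Y_k\rangle\ge\|E_k\|^2+s_k-m_k\|E_k\|-m_k^2$ with $s_k,m_k\ge0$. Then, with $C$ depending only on $\theta$ and $\beta$,*

$$\sup_k\|X_k\|^2+\sum_k\bigl(\|X_{k+1}-X_k\|^2+\|E_k\|^2+s_k\bigr)\le C\Bigl(\|X_0\|^2+\|X_1\|^2+\sum_km_k^2\Bigr).$$

*Proof* Choose $\mu\in(0,1)$ with $\gamma:=(1-\mu)(1-\theta)-2\theta>0$. Expanding the square and using Young's inequality, we get

$$\|X_{k+1}\|^2\le\|Y_k\|^2-(1-\mu)\|\beta_kE_k\|^2-2\beta s_k+(2+1/\mu)m_k^2.$$

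Put $\Delta_k=X_k-X_{k-1}$, so that $\beta_kE_k=\theta_k\Delta_k-\Delta_{k+1}$. Then

$$\|\beta_kE_k\|^2\ge(1-\theta_k)\|\Delta_{k+1}\|^2-\theta_k(1-\theta_k)\|\Delta_k\|^2,$$

$$\|Y_k\|^2=(1+\theta_k)\|X_k\|^2-\theta_k\|X_{k-1}\|^2+\theta_k(1+\theta_k)\|\Delta_k\|^2.$$

Since $\theta_k$ is nondecreasing, $\Gamma_k=\|X_k\|^2-\theta_k\|X_{k-1}\|^2+2\theta\|\Delta_k\|^2$ satisfies

$$\Gamma_{k+1}+\gamma\|\Delta_{k+1}\|^2+2\beta s_k\le\Gamma_k+Cm_k^2.$$

Hence $\|X_k\|^2\le\theta\|X_{k-1}\|^2+\Gamma_1+C\sum_im_i^2$. This bounds $\|X_k\|$, and so bounds $\Gamma_k$ from below. Summation gives the remaining bounds. $\square$

Define $c_k=\sum_{i\ge k}\theta_k\cdots\theta_i\le\frac12$ and $\sigma_k=(1+c_{k+1})\beta_k\in[\beta,\frac32]$. Since $c_k=\theta_k(1+c_{k+1})$, every recursion (12) satisfies

$$X_{k+1}+c_{k+1}(X_{k+1}-X_k)=X_k+c_k(X_k-X_{k-1})-\sigma_kE_k.\tag{13}$$

We use the times $t_{k+1}=t_k+\sigma_k$, where $t_1\ge0$ is free.

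For a sequence (4) write $\Delta_k=z_k-z_{k-1}$ and $e_k=e(y_k)$, and let $u_k,\eta_k,w_k,\xi_k$ be associated with $y_k$ as in (6). Given $u^*\in S$, choose $\eta^*\in Bu^*$ with $\xi^*=-\eta^*\in Au^*$. Put $z^*=u^*+\eta^*$ and

$$s_k=\langle\xi_k-\xi^*,w_k-u^*\rangle+\langle\eta_k-\eta^*,u_k-u^*\rangle.$$

Both terms are nonnegative. By (7), Lemma 2.1 applies to $X_k=z_k-z^*$ with $m_k=0$. Thus $z_k$ is bounded and

$$\sum_k\bigl(\|\Delta_k\|^2+\|e_k\|^2+s_k\bigr)<\infty.\tag{14}$$

The next lemma shows that (4) follows any curve that is almost a trajectory.

**Lemma 2.2** *Assume (3) and $e(0)=0$. Let $\zeta:[0,\infty)\to H$ be bounded and Lipschitz, with $\int\|\zeta'\|^2<\infty$. Suppose that for every $K$ there is a nonnegative $m\in L^2(0,\infty)$ such that, for almost every $t$ and all $\|y\|\le K$,*

$$\langle e(y)+\zeta'(t),y-\zeta(t)\rangle\ge\|e(y)\|^2-m(t)\|e(y)\|-m(t)^2.\tag{15}$$

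*Let $\delta>0$. If $t_1$ is large enough and $z_0=z_1=\zeta(t_1)$, then $\|z_k-\zeta(t)\|\le\delta$ for all $k\ge1$ and $t\in[t_k,t_{k+1}]$.*

*Proof* By Lemma 2.1, $\|y_k\|\le K$ with $K$ independent of $t_1$. Let $\bar z_k,\bar y_k$ solve (12) with the same initial data and with $E_k$ replaced by

$$\bar e_k=(\zeta(t_k)-\zeta(t_{k+1}))/\sigma_k.$$

Put $\bar\Delta_k=\bar z_k-\bar z_{k-1}$. By (13), $\bar z_k+c_k\bar\Delta_k=\zeta(t_k)$. Define

$$\mu_k^2=\|\bar\Delta_k\|^2+\int_{t_k}^{t_{k+1}}(m^2+\|\zeta'\|^2).$$

Since $\|\bar\Delta_{k+1}\|\le\theta\|\bar\Delta_k\|+\|\bar e_k\|$, we have $\sum\mu_k^2\le C\int_{t_1}^\infty(m^2+\|\zeta'\|^2)$. Moreover, for $t\in[t_k,t_{k+1}]$,

$$\|\bar e_k\|+\|\bar y_k-\zeta(t)\|+\|\bar z_k-\zeta(t)\|\le C\mu_k.$$

Take $y=y_k$ in (15). Replace $\zeta(t)$ by $\bar y_k$, at a cost of $C\mu_k(\|e_k\|+\|\zeta'(t)\|)$, and average over $[t_k,t_{k+1}]$. For $E_k=e_k-\bar e_k$ this gives

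$$\langle E_k,y_k-\bar y_k\rangle\ge\|E_k\|^2-C\mu_k\|E_k\|-C\mu_k^2.$$

Lemma 2.1 yields $\sup\|z_k-\bar z_k\|^2\le C\sum\mu_k^2$, which tends to $0$ as $t_1\to\infty$. $\square$

The last lemma is a comparison with the PPA, of the kind surveyed by Peypouquet and Sorin (2010).

**Lemma 2.3** *Let $F$ be proper, convex and lower semicontinuous, and let $E$ be an $\varepsilon$-subgradient of $F$ at $w$. If $\sigma>0$, $v^+=v-\sigma E$ and $\bar v^+=(I+\sigma\partial F)^{-1}\bar v$, then*

$$\|v^+-\bar v^+\|^2\le\|v-\bar v\|^2+2\sigma\varepsilon+\|v^+-w\|^2.$$

*Proof* The vector $G=\sigma E-(\bar v-\bar v^+)$ satisfies $\langle G,w-\bar v^+\rangle\ge-\sigma\varepsilon$ and $v-\bar v=v^+-\bar v^++G$. Expand $\|v-\bar v\|^2$ and use $\|G\|^2+2\langle G,v^+-w\rangle\ge-\|v^+-w\|^2$. $\square$

## 3 Analysis of the convergence

In (P1) we have $A=\partial f$ and $B=\nabla g$, where $g(u)=\int\!\int_0^{u(x)}r(x,\tau)\,d\tau\,dx$. Hence $A+B=\partial F$ with $F=f+g$.

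We begin with the PPA for $F$. The main task is to control how fast the error moves towards infinity. The use of a cutoff adapted to the solution, together with a Sobolev inequality on spheres, follows an idea from the regularity theory of Bella and Schäffner (2021).

**Lemma 3.1** *Let (P1) have order $q\le2d/(d-1)$ and a solution $u^*$. Let $v_0\in H$ and $v_k=(I+\tau_k\partial F)^{-1}v_{k-1}$, with $\tau_k\in[\beta,\frac32]$. Then $v_k\to u^*$ strongly.*

*Proof* Put

$$U_k=v_k-u^*,\qquad j_k=a(x,\nabla v_k)-a(x,\nabla u^*),\qquad \Pi_k=j_k\cdot\nabla U_k.$$

By (5) and (9),

$$|\nabla U_k|^2\le C(1+|x|)^q\,\Pi_k,\qquad |j_k|^2\le C\,\Pi_k.\tag{16}$$

Since $r$ is nondecreasing, every test function allowed in (10) and having the sign of $U_k$ satisfies

$$\langle U_k-U_{k-1},\varphi\rangle\le-\tau_k\int j_k\cdot\nabla\varphi.\tag{17}$$

*Step 1: dissipation and length.* Taking $\varphi=U_k$ shows that $\|U_k\|$ is nonincreasing and that $\sum_k\int\Pi_k<\infty$. For $F_k=F(v_k)-F(u^*)\ge0$, the subgradient inequality gives

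$$2\tau_kF_k\le\|U_{k-1}\|^2-\|U_k\|^2,\qquad \|U_{k+1}-U_k\|^2\le\tau_{k+1}(F_k-F_{k+1}).$$

Hence $\sum_{k\ge1}k\|U_{k+1}-U_k\|^2\le C\sum_{k\ge1}F_k<\infty$. By the Cauchy–Schwarz inequality,

$$\sum_{k=1}^N\|U_k-U_{k-1}\|\le C\sqrt{\log N}\qquad(N\ge2).\tag{18}$$

*Step 2: small values.* Fix $\delta>0$. Put $V_k=\operatorname{sign}(U_k)(|U_k|-\delta)_+$ and $\Psi_\delta(t)=t^2-(|t|-\delta)_+^2$. The function $\Psi_\delta$ is convex, so (17) with $\varphi=\Psi_\delta'(U_k)$ shows that $\int\Psi_\delta(U_k)$ is nonincreasing. Thus

$$\|U_k\|^2\le\int\Psi_\delta(U_0)+\|V_k\|^2.$$

The integral tends to $0$ with $\delta$, by dominated convergence. It therefore suffices to prove that $\inf_k\|V_k\|=0$ for each $\delta$. Note that $\{V_k\ne0\}$ has measure at most $M:=1+\|U_0\|^2/\delta^2$.

*Step 3: cutting along good spheres.* Let $\phi$ be an $H^1$ function on a sphere in $\mathbb R^d$. Suppose that $\{\phi\neq0\}$ has surface measure at most $\mu$, where $\mu$ is at most half the measure of the sphere. The Faber–Krahn inequality states that

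$$\|\phi\|_{L^2}\le C_d\,\mu^{1/(d-1)}\|\nabla\phi\|_{L^2},$$

with $C_d$ independent of the radius.

Let $R=2^i$ with $i\ge i_0$, where $i_0$ is so large that this inequality applies with $\mu=2M/R$ on all spheres of radius at least $R$. Fix $k\ge1$. Let $G$ be the set of radii $\varrho\in[R,2R]$ for which $\{V_k\ne0\}\cap\{|x|=\varrho\}$ has surface measure at most $2M/R$. Then $|G|\ge R/2$. Define

$$\chi_i(x)=\frac{|G\cap[0,|x|]|}{|G|},\qquad \mathcal A_i=\{R<|x|<2R\}.$$

We have $|\nabla\chi_i|\le(2/R)\mathbf 1_{\{|x|\in G\}}$. Applying the Faber–Krahn inequality on these spheres, and then (16), we obtain

$$\begin{aligned}\int|V_k||j_k||\nabla\chi_i|&\le CR^{-d/(d-1)}\|\nabla U_k\|_{L^2(\mathcal A_i)}\|j_k\|_{L^2(\mathcal A_i)}\\&\le CR^{q/2-d/(d-1)}\int_{\mathcal A_i}\Pi_k\le C\int_{\mathcal A_i}\Pi_k.\end{aligned}\tag{19}$$

The last step is the only use of the restriction on $q$.

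For $n\ge i_0$ let

$$\psi=\sum_{i=i_0}^n\mathbf 1_{\{|x|\ge2^{i+1}\}},\qquad \tilde\psi=\sum_{i=i_0}^n\chi_i.$$

Then $0\le\tilde\psi-\psi\le1$, and $\psi$ does not depend on $k$. Convexity, (17) with $\varphi=\tilde\psi V_k$, and (19) give

$$\frac12\int\psi\,(V_k^2-V_{k-1}^2)\le\langle\psi V_k,U_k-U_{k-1}\rangle\le C\int\Pi_k+\|U_0\|\,\|U_k-U_{k-1}\|.$$

By Step 1, with $C$ independent of $n$ and $N$,

$$\int\psi V_k^2\le\int\psi V_0^2+C\sqrt{\log N}\qquad(k\le N).\tag{20}$$

*Step 4: conclusion.* Take $n=\lfloor(\log_2N)/(q+3)\rfloor$ and let $\mathcal B=\{|x|<2^{n+1}\}$. Dominated convergence gives $\int\psi V_0^2=o(n)$, while $\psi=n-i_0+1$ outside $\mathcal B$. So (20) implies

$$\max_{k\le N}\int_{\mathbb R^d\setminus\mathcal B}V_k^2\to0\qquad(N\to\infty).$$

Choose $1\le k\le N$ with $\int\Pi_k\le C/N$. For large $N$, the function $V_k$ vanishes on at least half of $\mathcal B$. Poincaré's inequality and (16) give

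$$\int_{\mathcal B}V_k^2\le C\,2^{n(q+2)}/N\le CN^{-1/(q+3)}.$$

Hence $\inf_k\|V_k\|=0$. $\square$

**Theorem 3.2** *Let (P1) have order $q\le2d/(d-1)$ and a solution $u^*$. For all admissible parameters and all $z_0,z_1\in H$, the sequence (4) converges strongly to $u^*+\lambda Bu^*$, and $J_Bz_k\to u^*$ strongly. Every solution of the heat flow $u'+Au+Bu\ni0$ also converges strongly to $u^*$.*

*Proof* We have $\|\eta_k-\eta^*\|^2\le Ls_k$. Put $v_k=z_k+c_k\Delta_k-\eta^*$. By (13), $v_{k+1}=v_k-\sigma_ke_k$. Since $\nabla g$ is $L$-Lipschitz and $u_k-w_k=e_k$, the vector $e_k=\xi_k+\eta_k$ is an $\varepsilon_k$-subgradient of $F$ at $w_k$, with $\varepsilon_k=L\|e_k\|^2/2$. Also,

$$v_{k+1}-w_k=(1-\sigma_k)e_k+(c_k-\theta_k)\Delta_k+\eta_k-\eta^*.$$

By (14), the errors in Lemma 2.3 are summable. Compare $(v_k)_{k\ge n}$ with the PPA started at $v_n$ with steps $\sigma_k$. That sequence tends to $u^*$ by Lemma 3.1. So $\limsup\|v_k-u^*\|^2$ is bounded by the $n$th tail of a convergent series, for every $n$. Thus $v_k\to u^*$, $z_k\to z^*$ and $J_Bz_k\to u^*$.

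Along the flow, $F(u(t))$ is nonincreasing and $\int_1^\infty\|u'\|^2<\infty$ (Brezis 1973, Chap. III). Put $E_k=u(k)-u(k+1)$. Integrating $F(\varphi)\ge F(u(t))-\langle u'(t),\varphi-u(t)\rangle$ over $[k,k+1]$ shows that $E_k$ is a $\frac12\|E_k\|^2$-subgradient of $F$ at $u(k+1)$. Since $\sum_{k\ge1}\|E_k\|^2<\infty$, the same comparison gives $u(k)\to u^*$. As $\|u(t)-u^*\|$ is nonincreasing, $u(t)\to u^*$. $\square$

For (P2) we adapt the classical argument for odd and nearly odd operators (Bruck 1975; Gripenberg 1979).

**Theorem 3.3** *Let (P2) have order $q=0$, and let $S\ne\emptyset$. For all admissible parameters and all $z_0,z_1\in H$, the sequence (4) converges strongly to a zero of $e$, and $J_Bz_k$ converges strongly to a point of $S$.*

*Proof* By (5) and (10),

$$\|\partial_1(w_k-u^*)\|^2+\|\partial_2(u_k-u^*)\|^2\le Cs_k.$$

Using (5) and (10) again, we get for all $k$ and $l$

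$$|\langle\xi_k-\xi^*,w_l-u^*\rangle|+|\langle\eta_k-\eta^*,u_l-u^*\rangle|\le C(s_k+s_l).$$

The polarized form of (7) therefore gives

$$|\langle e_k,y_l-z^*\rangle+\langle e_l,y_k-z^*\rangle|\le C\bigl(s_k+s_l+\|e_k\|^2+\|e_l\|^2\bigr).$$

Let $v$ be piecewise affine with $v(t_k)=z_k+c_k\Delta_k-z^*$. On $(t_k,t_{k+1})$ put $b(t)=s_k+\|e_k\|^2+\|\Delta_k\|^2$. There we have $v'=-e_k$ and $\|v(t)-(y_k-z^*)\|^2\le Cb(t)$. Hence, for every $\tau\ge0$,

$$\Bigl|\frac{d}{dt}\langle v(t),v(t+\tau)\rangle\Bigr|\le C\bigl(b(t)+b(t+\tau)\bigr).$$

A bound of the same form follows for the derivative of $\|v(t+\tau)-v(t)\|^2$. For fixed $\tau$, this last quantity tends to $0$ as $t\to\infty$, since $e_k\to0$. Integration gives

$$\|v(t+\tau)-v(t)\|^2\le C\int_t^\infty b,$$

uniformly in $\tau$. By (14), $b$ is integrable. So $v$, and with it $z_k$, converges strongly. The limit of $z_k$ is a zero of $e$, because $e_k\to0$. $\square$

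## 4 Examples showing sharpness

In both examples the iterates follow a bounded curve that tends weakly to zero, and the loss of norm along it is summable. This principle goes back to Genel and Lindenstrauss (1975) and Baillon (1978). Hundal (2004) uses a chain of quarter turns and a weight of the form $\exp(-Cs^3)$, and Bauschke and Tung (2026a) use a travelling Gaussian. Our task is to produce such motions with local operators in divergence form that satisfy (5).

Throughout this section $A=\partial f$ and $B=\partial g$. The functions $f$ and $g$ are nonnegative, positively homogeneous of degree two and finite on a dense subspace, and $f+g$ vanishes only at $0$. Thus $S=\{0\}$ and $e(0)=0$.

A step size $\lambda$ multiplies $f,g$ by $\lambda$ and $f^*,g^*$ by $1/\lambda$. We estimate these terms separately, so each example works for every $\lambda$.

**Lemma 4.1** *In this setting, every sequence (4) with admissible parameters satisfies $z_k\rightharpoonup0$ and $J_Bz_k\rightharpoonup0$.*

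*Proof* Use (14) with $z^*=0$. We have $f(w_k)+g(u_k)\le s_k\to0$ and $u_k-w_k\to0$. Lower semicontinuity gives $u_k\rightharpoonup0$. Next, $\langle\eta_k,\varphi\rangle\le g(\varphi)+s_k$ for every $\varphi$. So every weak cluster point of $\eta_k$ lies in $\partial g(0)$, which is $\{0\}$ by homogeneity and density. Thus $y_k\rightharpoonup0$. Since $z_k-y_k\to0$, both claims follow. $\square$

### 4.1 A hot spot that does not spread

In the first example, heat flows along the isotherms of a bump from its back to its front. The bump advances with almost no dissipation.

**Theorem 4.2** *Let $d\ge2$ and $q>2d/(d-1)$. There is a law of order $q$ for which (P1) with $r=0$ has $S=\{0\}$ and the following property. For any admissible parameters and any $\delta\in(0,1)$, there is a nonnegative, compactly supported Lipschitz function $z_0=z_1\ne0$ such that*

$$z_k\rightharpoonup0,\qquad \|z_k\|\ge(1-\delta)\|z_0\|\quad\text{for all }k.$$

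*The heat flow starting at $z_0$ obeys the same lower bound for all time.*

*Proof* *The law.* Let $\Lambda(X)=\exp((X-1)^3/2)$. Introduce coordinates $(X,Y)\in(1,\infty)\times\mathbb R^{d-1}$ by

$$x_1=\int_0^X\Lambda,\qquad (x_2,\dots,x_d)=\Lambda(X)^{-1/(d-1)}Y.$$

This change of variables preserves volume. Put $\rho=|Y|$ and let $\Omega$ be the channel $\{X>1,\ \rho<1\}$. Write $\partial_X=V_1\cdot\nabla$ and $\partial_\rho=V_2\cdot\nabla$. On $\Omega$ we have $|V_1|\le C\Lambda(X)$ and $|V_2|\le1$.

With $\nu(s)=\exp(-s^3)$, define

$$W(x,p)=\frac{|p|^2}{2(1+|x|)^q}+\frac{\mathbf 1_\Omega}{2}\Bigl[\nu(X-\rho)(V_1\cdot p)_-^2+(V_2\cdot p)_+^2+\nu(X+\rho)(V_2\cdot p)_-^2\Bigr].$$

Since $\nu(X-\rho)\le\Lambda(X)^{-2}$ on $\Omega$, this is a law of order $q$. Let $f$ be its energy.

*The bump.* For $s\ge4$ let

$$\gamma_s=(1-\max\{|X-s|,\rho\})_+,$$

extended by zero. Its norm does not depend on $s$. Its support consists of a front, a side and a back:

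$$\mathcal F=\{\rho<X-s<1\},\qquad \mathcal S=\{|X-s|<\rho<1\},\qquad \mathcal K=\{\rho<s-X<1\}.$$

Only two of the bracketed terms contribute to $f(\gamma_s)$. They are $\nu(X-\rho)$ on $\mathcal F$, where $X-\rho>s$, and $\nu(X+\rho)$ on $\mathcal S$, where $X+\rho>s$. Their integrals are at most $C\int_s^\infty\nu\le C\nu(s)/s^2$.

On the support of $\gamma_s$ we have $|x|\ge\Lambda(s-2)$ and $|\nabla\gamma_s|\le C\Lambda(s+1)^{1/(d-1)}$. So the first term of $W$ contributes at most

$$C\exp\Bigl(\frac{s^3}{d-1}-\frac q2(s-3)^3\Bigr).$$

Our assumption on $q$ says that $q/2-1/(d-1)>1$. Hence

$$f(\gamma_s)\le C\nu(s)/s^2.\tag{21}$$

*The flux.* We have $\partial_s\gamma_s=\mathbf 1_{\mathcal F}-\mathbf 1_{\mathcal K}$. For smooth $\varphi$ and $0<t<1$, the divergence theorem on the slices $X=s\pm t$ gives

$$(d-1)\int_{|Y|<t}\varphi=t\int_{|Y|=t}\varphi-\int_{|Y|<t}\rho\,\partial_\rho\varphi.$$

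Subtract the two identities and integrate in $t$. This yields

$$(d-1)\langle\partial_s\gamma_s,\varphi\rangle=\int_{\mathcal S}\rho\,\partial_X\varphi-\int_{\mathcal F}\rho\,\partial_\rho\varphi+\int_{\mathcal K}\rho\,\partial_\rho\varphi,$$

which extends by density to $\varphi\in H^1_{\rm loc}$. Consequently,

$$-\langle\partial_s\gamma_s,\varphi\rangle\le\int_{\mathcal S}(\partial_X\varphi)_-+\int_{\mathcal F}(\partial_\rho\varphi)_++\int_{\mathcal K}(\partial_\rho\varphi)_-.$$

Now $X-\rho<s$ on $\mathcal S$ and $X+\rho<s$ on $\mathcal K$. Young's inequality therefore gives

$$f^*(-\partial_s\gamma_s)\le\int_{\mathcal S}\frac1{\nu(X-\rho)}+|\mathcal F|+\int_{\mathcal K}\frac1{\nu(X+\rho)}\le C\int_0^s\frac1\nu\le\frac{C}{s^2\nu(s)}.\tag{22}$$

*The motion.* Let $s'=\nu(s)$ and $s(0)=4$, so that $s(t)\to\infty$. Put $\zeta(t)=\gamma_{s(t)}$. Then $\langle\zeta',\zeta\rangle=0$, and $\|\zeta'\|^2\le C\nu(s)s'$ is integrable. By (21), (22) and homogeneity,

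$$\varepsilon(t):=f(\zeta)+f^*(-\zeta')\le Cs'/s^2,$$

which is also integrable. As $B=0$, we have $e(y)\in\partial f(y-e(y))$, and (8) gives

$$\langle e(y)+\zeta',y-\zeta\rangle\ge\|e(y)\|^2+\langle\zeta',e(y)\rangle-\varepsilon.$$

Thus (15) holds with $m=\|\zeta'\|+\sqrt\varepsilon$. Lemmas 2.2 and 4.1 prove the claim for $z_k$.

For the flow with $u(t_1)=\zeta(t_1)$, (8) gives $\frac12\frac d{dt}\|u-\zeta\|^2\le\varepsilon(t)$. This proves the last claim when $t_1$ is large. $\square$

### 4.2 A failure caused by the splitting

In (P2) the iterate $y=u+\eta$ contains, besides the temperature $u$, the partial derivative $\eta=\partial_2J_2$ of the heat current $J$. If the current zigzags on a fine scale, a very small current gives an $\eta$ of unit norm. The algorithm can then store the error in $\eta$ and return it to $u$ somewhere else. This is how an inductor and diodes pass energy from one capacitor to the next, and the construction imitates that circuit.

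**Theorem 4.3** *There are scalar laws $W_1,W_2$ on $\mathbb R^2$ whose fluxes $a_i(x,\cdot)$ are linear on each half-line, with slopes between $(\log(3+|x|))^{-60}$ and $2$, for which (P2) with $h=0$ has $S=\{0\}$ and the following property. For any admissible parameters and any $\delta\in(0,1)$, there is a nonnegative, compactly supported Lipschitz function $z_0=z_1$ such that*

$$z_k\rightharpoonup0,\qquad J_Bz_k\rightharpoonup0,\qquad \liminf\|z_k\|\ge1-\delta,\qquad \limsup\|J_Bz_k\|\ge1-\delta.$$

*Proof* Constants in $O(\cdot)$ do not depend on $n$. In identities between elements of $H$, the symbol $O(\cdot)$ refers to the norm.

*Step 1: geometry and laws.* For $n\ge2$ put

$$R_n=(n!)^2,\qquad \ell_n=\frac{R_n}{n^4},\qquad \varepsilon_n=\frac{\ell_n}{n^{30}R_n^2},\qquad \omega_n=\frac{\varepsilon_n}{\sqrt{32\,\ell_nR_n}}=\frac{1}{\sqrt{32}\,n^{32}R_n^2}.$$

Both $\ell_n/\varepsilon_n$ and $R_n/\varepsilon_n$ are integers. Let $b_2=R_2$ and $b_{n+1}=b_n+\ell_n+R_{n+1}$. Define plates, gaps and columns by

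$$\begin{aligned}K_n&=[b_n-R_n,b_n]\times[0,R_n],\\ G_n&=[b_n,b_n+\ell_n]\times[0,R_n],\\ T_n&=[b_n-R_n,b_n]\times[-n^8R_n,0].\end{aligned}$$

We need the following 1-periodic functions.

- $X$ is continuous, equals $1$ on $[\frac18,\frac38]$ and $-1$ on $[\frac58,\frac78]$, and is affine in between. Thus $X(0)=0$. Let $\chi$ be the indicator of $\{|X|=1\}$.
- $Y$ is the distance to $\mathbb Z$, so $Y'=\pm1$.
- $P$ and $Q$ are given by $P'=2\chi-1$, $P(0)=0$ and $Q'=-2\chi X$, $Q(0)=\frac14$.
- $Z_n$ satisfies $|Z_n|\le1$, has Lipschitz constant $O(n^4)$, and equals $Y'$ outside a fraction $n^{-4}$ of each period.

In the strip $b_n<x_1<b_n+\ell_n$, we evaluate $X,\chi,P,Q$ and their derivatives at $(x_1-b_n)/\varepsilon_n$, and $Y,Y',Z_n$ at $x_2/\varepsilon_n$. Let $I_n=G_n\cap\{XY'=-1\}$. Almost everywhere on $G_n$,

$$1+P'+Q'Y'=4\cdot\mathbf 1_{I_n},\qquad (1-\chi)Q=X'/32.\tag{23}$$

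Set

$$\Omega_1=\bigcup_n\bigl(K_n\cup(G_n\setminus I_n)\bigr),\qquad \Omega_2=\bigcup_n(K_n\cup T_n),\qquad \Omega_3=\bigcup_n\bigl(G_n\cap\{\chi=0\}\bigr).$$

With $\kappa(x)=(\log(3+|x|))^{-60}$, define

$$W_1=\tfrac12\bigl(\kappa p^2+\mathbf 1_{\Omega_1}p_-^2\bigr),\qquad W_2=\tfrac12\bigl(\kappa p^2+\mathbf 1_{\Omega_2}p_-^2+\mathbf 1_{\Omega_3}p^2\bigr).$$

Let $f$ and $g$ be their energies.

*Step 2: temperatures.* For $n\ge3$ let $\Phi_n=\phi_n(x_1)\psi_n(x_2)/R_n$. Here $\phi_n$ equals $1$ on $[b_n-R_n,b_n]$ and $0$ outside $[b_{n-1},b_n+\ell_n]$, while $\psi_n$ equals $1$ on $[0,R_n]$ and $0$ outside $[-\ell_n,R_n+\ell_n]$. Both are continuous, and affine on the remaining intervals. Also let

$$\iota_n=-\frac{\omega_n}{\varepsilon_n}X'Y'\,\mathbf 1_{G_n}.$$

Then $\Phi_n=\mathbf 1_{K_n}/R_n+O(n^{-2})$. Since $X'^2$ has mean $32$, we have $\|\iota_n\|=1$.

The *ends* of $G_n$ are its two vertical boundary strips of width $\varepsilon_n$. Let $d_n(x_1)=\min\{1,\operatorname{dist}(x_1,\{b_n,b_n+\ell_n\})/\varepsilon_n\}$, and define correctors

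$$\hat w_n=-\frac{\varepsilon_n}{\ell_nR_n}\,d_n\,(P+QY')\,\mathbf 1_{G_n},\qquad \hat u_n=-\frac{\varepsilon_n}{\ell_nR_n}\,\psi_n\,(P+\chi QZ_n)\,\mathbf 1_{\{b_n<x_1<b_n+\ell_n\}}.$$

The first is Lipschitz in $x_1$, the second is Lipschitz in $x_2$, and both have norm $O(\omega_n)$. By (23), their difference equals $\omega_n\iota_n$ except on three sets: the ends, the set where $Z_n\ne Y'$, and the strips of height $\ell_n$ above and below $G_n$. These sets have total area $O(n^{-4}\ell_nR_n)$. Hence

$$\hat w_n-\hat u_n=\omega_n\iota_n+O(n^{-2}\omega_n).\tag{24}$$

*Step 3: currents.* Write $R=R_n$ and $R'=R_{n+1}$. Define

$$J^+=\omega_n\begin{cases}\bigl((x_1-b_n+R)/R,\ 0\bigr)&\text{on }K_n,\\[2pt] \bigl(1+XY',\ -X'Y\bigr)&\text{on }G_n,\\[2pt] \Bigl(\dfrac{b_{n+1}-x_1}{R'}\mathbf 1_{\{x_2<R\}},\ \dfrac{\min\{x_2,R\}-x_2R/R'}{R'}\Bigr)&\text{on }K_{n+1},\end{cases}$$

and $J^+=0$ elsewhere. Obtain $J^-$ from $J^+$ by adding $\omega_n(0,1-x_2/R)$ on $K_n$ and $\omega_n(0,1+x_2/(n^8R))$ on $T_n$.

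For both currents, the component $J_i$ is Lipschitz in $x_i$. With $\omega_n'=\omega_n/(n+1)^2$, differentiation gives

$$\operatorname{div}J^+=\omega_n\frac{\mathbf 1_{K_n}}{R}-\omega_n'\frac{\mathbf 1_{K_{n+1}}}{R'},\qquad \operatorname{div}J^-=\omega_n\frac{\mathbf 1_{T_n}}{n^8R}-\omega_n'\frac{\mathbf 1_{K_{n+1}}}{R'}.\tag{25}$$

The term supported on $T_n$ has norm $n^{-4}\omega_n$.

*Step 4: phases.* For each $n\ge3$ we define two phases.

| Phase | $\omega$ | $\Phi$ | $\bar w$ | $\bar u$ | $J$ |
|---|---|---|---|---|---|
| $(n,+)$ | $\omega_n$ | $\Phi_n$ | $\Phi_n+\hat w_n$ | $\Phi_n+\hat u_n$ | $J^+$ |
| $(n,-)$ | $-\omega_n'$ | $\Phi_{n+1}$ | $\Phi_{n+1}+\hat w_{n+1}-\frac{\hat w_n}{(n+1)^2}$ | $\Phi_{n+1}+\hat u_{n+1}-\frac{\hat u_n}{(n+1)^2}$ | $J^-$ |

Put $\bar\xi=\partial_1J_1$ and $\bar\eta=\partial_2J_2$. From the definitions, (24), (25) and $\omega_{n+1}\le n^{-2}\omega_n'$, we obtain in either phase

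$$\begin{aligned}\bar w-\bar u&=\omega\iota_n+O(n^{-2}|\omega|),&\qquad \bar u&=\Phi+O(\omega_n),\\ \bar\xi+\bar\eta&=\omega\Phi+O(n^{-2}|\omega|),&\qquad \bar\eta&=\iota_n+O(\omega_n).\end{aligned}\tag{26}$$

We claim that also

$$f(\bar w)+g(\bar u)+f^*(\bar\xi)+g^*(\bar\eta)+|\langle\bar\xi,\bar w\rangle|+|\langle\bar\eta,\bar u\rangle|=O(n^{-2}|\omega|).\tag{27}$$

It suffices to bound each term by $O(n^{-36}R^{-2})$.

(a) *Terms containing $\kappa$.* The derivatives $\partial_1\bar w$ and $\partial_2\bar u$ are pointwise $O(n^8R^{-2})$. Their supports have area $O(n^4R^2)$ and lie in $\{|x|\ge R_{n-1}\}$, where $\kappa=O(n^{-60})$. The contribution to $f(\bar w)+g(\bar u)$ is $O(n^{-40}R^{-2})$.

(b) *The rest of $f(\bar w)$.* We have $\partial_1\bar w=0$ on all plates and $\partial_1\bar w\ge0$ on every gap that carries no corrector. On a gap $G_i$ that carries one, (23) gives $\partial_1\bar w=0$ outside $I_i$ and the ends. These ends have area $O(n^{-34})$, so they contribute $O(n^{-18}R^{-4})$. This suffices because $R$ grows faster than every power of $n$.

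(c) *The rest of $g(\bar u)$.* This is zero, since $\partial_2\bar u\ge0$ on $\Omega_2$ and $\partial_2\bar u=0$ on $\Omega_3$.

(d) *The conjugates.* The component $J_1$ is nonnegative and vanishes outside $\Omega_1$. The component $J_2$ is nonnegative on $\Omega_2$ and vanishes outside $\Omega_2\cup\Omega_3$. By (11),

$$f^*(\bar\xi)+g^*(\bar\eta)\le\tfrac12\int|J|^2=O(\omega_n^2n^8R^2)=O(n^{-56}R^{-2}).$$

(e) *The inner products.* We have $J_2\,\partial_2\bar u=0$ almost everywhere; note that in phase $(n,-)$ the function $\bar u$ vanishes on $K_n\cup T_n$. The product $J_1\partial_1\bar w$ vanishes outside the ends of $G_n$. By (11), $\langle\bar\eta,\bar u\rangle=0$ and $\langle\bar\xi,\bar w\rangle=O(\omega_nn^{-26}R^{-2})$.

This proves (27).

*Step 5: the curve.* Run through the phases $(3,+),(3,-),(4,+),\dots$, spending time $\pi/(2|\omega|)$ in each. Let $\vartheta(0)=0$ and $\vartheta'=\omega$. Thus $\vartheta$ rises from $0$ to $\pi/2$ in phase $(n,+)$ and returns to $0$ in phase $(n,-)$. Put

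$$\zeta(t)=\cos\vartheta(t)\,\Phi+\sin\vartheta(t)\,\iota_n.$$

This Lipschitz curve passes through $\Phi_3,\iota_3,\Phi_4,\iota_4,\dots$. It satisfies $\|\zeta(t)\|\to1$ and $\|\zeta'\|=O(|\omega|)$, so $\int\|\zeta'\|^2<\infty$.

Let $\vartheta^+$ be the value of $\vartheta$ at time $t+1$, or at the end of the current phase if that comes first. Define

$$w(t)=\cos\vartheta^+\,\bar w,\qquad \xi(t)=\sin\vartheta^+\,\bar\xi,\qquad u(t)=\cos\vartheta\,\bar u,\qquad \eta(t)=\sin\vartheta\,\bar\eta.$$

By (26), $u(t)+\eta(t)=\zeta(t)+O(\omega_n)$, and

$$u(t)-w(t)=-\cos\vartheta^+(\bar w-\bar u)+(\cos\vartheta-\cos\vartheta^+)\,\bar u=-\zeta'(t)+O(\mu(t)),$$

$$\xi(t)+\eta(t)=\sin\vartheta^+(\bar\xi+\bar\eta)+(\sin\vartheta-\sin\vartheta^+)\,\bar\eta=-\zeta'(t)+O(\mu(t)).$$

Here $\mu=|\omega|$ during the last unit of time of each phase, and $\mu=n^{-2}|\omega|$ otherwise. Its integral over a phase is $O(n^{-2})$, so $\mu$ is integrable.

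Let $\|y\|\le K$, and let $u,\eta,w,\xi$ be associated with $y$ as in (6). Apply the perturbed form of (7) to the differences $u-u(t)$, $\eta-\eta(t)$, $w-w(t)$ and $\xi-\xi(t)$, with $E=e(y)+\zeta'(t)$. The sines and cosines lie in $[0,1]$. So (8), (27) and homogeneity bound the two inner products on the right of (7) from below by $-C\mu(t)$. We obtain

$$\langle e(y)+\zeta',\,y-\zeta\rangle\ge\|e(y)+\zeta'\|^2-C\omega_n\|e(y)+\zeta'\|-C\mu,$$

where $C$ depends on $K$. This is (15) with $m=C(\omega_n+\sqrt\mu)$. The integral of $\omega_n^2$ over a phase is $O(n^2\omega_n)$, so $m\in L^2(0,\infty)$.

*Step 6: conclusion.* Apply Lemma 2.2 with $t_1$ at the start of a late phase $(n_0,+)$. Then $z_0=z_1=\Phi_{n_0}$ and $\liminf\|z_k\|\ge1-\delta$.

For every $n\ge n_0$ there is $k_n$ with $\|z_{k_n}-\Phi_n\|\le\delta$, and $k_n\to\infty$. The function $\bar u$ of phase $(n,+)$ satisfies $\|\bar u-\Phi_n\|\to0$ and $\|J_B\bar u-\bar u\|^2\le2g(\bar u)\to0$. Since $J_B$ is nonexpansive, $\limsup\|J_Bz_k\|\ge1-\delta$. Weak convergence is Lemma 4.1. $\square$

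**Corollary 4.4** *Fix $q\ge0$ and admissible parameters.*

*(a) For $d\ge2$, method (4) converges strongly from all initial data on all solvable problems (P1) of order $q$ if and only if $q\le2d/(d-1)$. The same holds for the heat flow and for the PPA with constant step applied to $A+B$.*

*(b) Method (4) converges strongly from all initial data on all solvable problems (P2) of order $q$ if and only if $q=0$. The same holds for its shadows.*

*(c) For the energies $f,g$ of Theorem 4.3, the gradient flow of $f+g$ and the PPA with constant step for $f+g$ converge strongly to $0$ from every initial point.*

*Proof* Part (a) combines Lemma 3.1 with Theorems 3.2 and 4.2. The laws of Theorem 4.3 have order $q$ for every $q>0$, so part (b) combines Theorems 3.3 and 4.3. Finally, $f+g$ is the energy of the law $W_1(x,p_1)+W_2(x,p_2)$, which has order $1\le4$. Thus (c) follows from (a). $\square$

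## 5 Final remarks

Within the scale (5), Corollary 4.4 determines when the anchor in (2) can be omitted without losing the guarantee of strong convergence. The answer depends on the splitting, and it is the same for all admissible step sizes, relaxations and inertial factors. In both examples the anchored method of Shehu et al. (2021) converges strongly, so there the anchor is what secures convergence in norm.

Our results concern the whole space and exact resolvents, and the laws in the examples are discontinuous in $x$. We leave two questions open:

- What is the exact lower bound on the slopes, between a constant and a negative power of $\log|x|$, that guarantees strong convergence for (P2)? We did not optimize the exponent $60$.
- Theorem 4.3 relies on ever finer oscillations of the law. Does uniform regularity in $x$ restore a positive critical exponent for (P2)?
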